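\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\rem}{\mathfrak{r}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\KLUCB}{\texttt{KL-ucb}}
\newcommand{\KLUCBp}{\texttt{KL-ucb+}}

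\begin{document}

\begin{center}
{\Large\bf Second-Order Lower Bounds for Bandits in General Exponential Families}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

We study multi-armed bandits whose arms belong to an exponential family of dimension $K$. The boundary crossing bounds of Maillard (2017) single out the value $\xi=K/2-1$ in the threshold $\log x+\xi\log\log x$ of the \KLUCBp\ strategy. We show that neither a better analysis nor a better algorithm can lower this value. Among strategies with the uniform guarantee of \texttt{UCB}, and for almost every problem in an open set of log-concave problems, none saves a diverging number of pulls over \KLUCBp\ tuned with $\xi=K/2-1$. The optimal second-order term there is $(K/2-2)\log\log T$, whereas the known second-order terms for bounded rewards are negative and free of the dimension. We then show that on exceptional problems every such strategy pays a much larger term, of order $(\log T)^\gamma$, which \KLUCB\ and \KLUCBp\ attain with the optimal constant. Away from the boundary of the parameter set, the exponents $\gamma$ that occur are exactly $1/3$ and the rational numbers between $2/5$ and $1/2$.

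\section{Bandit setup and notations}

A bandit problem is a family $(\nu_a)$ of distributions on $[0,1]$, indexed by a fixed finite set of arms and taken from a known model $\cD$. At each round the player selects an arm, possibly at random, and observes a reward. The $n$-th pull of arm $a$ returns $X_{a,n}\sim\nu_a$, and all these variables are independent. The player does not know the horizon. We write $\mu_a$ for the mean of $\nu_a$, $a^\star$ for an optimal arm, $\mu^\star$ for its mean, $\Delta_a=\mu^\star-\mu_a$ for the gap, and $N_a(T)$ for the number of pulls of $a$ in $T$ rounds. The regret is $\sum_a\Delta_a\E[N_a(T)]$.

\paragraph{Quality of a strategy}
By the results of Lai and Robbins \cite{LR85} and Burnetas and Katehakis \cite{BK96}, a consistent strategy pulls a sub-optimal arm at least $(1+o(1))\log T/\cK_a$ times on average, where
\[
\cK_a=\inf\{\KL(\nu_a,\nu):\ \nu\in\cD,\ E(\nu)>\mu^\star\}
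\]
and $E(\nu)$ is the mean of $\nu$. This paper is about the \emph{remainder}
\[
\rem_a(T)=\cK_a\,\E[N_a(T)]-\log T .
\]
Lower bounds on the remainder are stated for strategies with a guarantee that is uniform over the model.

\begin{definition}[Uniform guarantees]
A strategy is \emph{super-fast} if there is a constant $C$ such that $\E[N_a(T)]\le C\log T/\Delta_a^2$ for all problems in $\cD$, all sub-optimal arms $a$ and all $T\ge3$. It is \emph{polylogarithmic} if the same holds with the weaker bound $C(\log T/\Delta_a)^C$.
\end{definition}

The first notion is the uniform super-fast convergence of Garivier, M\'enard and Stoltz \cite{GMS19}. It is satisfied by \texttt{UCB}.

\section{The \KLUCB\ strategies and the tuning of their threshold}

Let $f:[1,\infty)\to(0,\infty)$ be non-decreasing, with
\[
f(x)=\log x+\xi\log\log x+O(1)\quad\text{as }x\to\infty,\qquad \xi\in\R .
\]
Let $\tilde\nu_a(t)$ be the maximum likelihood estimate of $\nu_a$ in $\cD$ after $t$ rounds. The \KLUCBp\ strategy pulls each arm once, and then pulls at round $t+1$ an arm that maximizes
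\[
U_a(t)=\sup\big\{E(\nu):\ \nu\in\cD,\ N_a(t)\,\KL(\tilde\nu_a(t),\nu)\le f(t/N_a(t))\big\}.
\]
The \KLUCB\ strategy uses $f(t)$ in place of $f(t/N_a(t))$. See \cite{Lai87,CGMMS13,Mai17}.

\paragraph{Scope of this work}
The usual analysis splits the regret into two terms. One is a sum of boundary crossing probabilities for the optimal arm. Maillard \cite{Mai17} bounds it in dimension $K$, and his bound suggests that $\xi=K/2-1$ is critical. The other term counts the pulls needed to discard a sub-optimal arm, and is set aside in \cite{Mai17} as routine. We ask whether $K/2-1$ can be improved, and whether the second term is as small as the $\log\log T$ term that is being tuned.

\paragraph{Overview of the contribution}
The first answer is no. The second is yes for almost every problem, but not for all.

\medskip\noindent\textbf{Theorem (Informal statement)}
\emph{In some models of dimension $K$, for almost every problem in an open set, the best remainder of a super-fast strategy is $(K/2-2)\log\log T$. It is attained by \KLUCBp\ with $\xi=K/2-1$. On a null set of problems, the best remainder can be $\kappa(\log T)^\gamma$ with $\kappa>0$. Away from the boundary of the model, the set of possible exponents is}
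\[
\Gamma=\{1/3\}\cup\big(\mathbb{Q}\cap[2/5,1/2]\big).
\]

Section~\ref{sec:expo} describes the models and Section~\ref{sec:main} states the results. Section~\ref{sec:lower} proves the lower bound behind the value $K/2-1$, Section~\ref{sec:upper} proves the matching upper bounds, and Section~\ref{sec:exponents} treats the exceptional problems.

\section{Exponential families, properties and an example}\label{sec:expo}

\subsection{Model and empirical parameter}

Fix $K\ge2$, a finite measure $\nu_0$ on $\cX\subset[0,1]$, and a bounded measurable map $F:\cX\to\R^K$ with $F_1(x)=x$. We assume that no non-trivial linear combination of the coordinates of $F$ is $\nu_0$-almost everywhere constant. For $\theta\in\R^K$, let $\nu_\theta=e^{\langle\theta,F\rangle-\psi(\theta)}\nu_0$, where $\psi$ is the log-partition function.

\begin{definition}[Model]
A model of dimension $K$ is a set $\cD=\{\nu_\theta:\theta\in\Theta\}$, where $\Theta\subset\R^K$ is compact and convex with non-empty interior. We identify a problem with its parameters $(\theta_a)$. ``Almost every'' refers to Lebesgue measure.
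\end{definition}

The function $\psi$ is analytic on $\R^K$. There are $0<v\le V$ such that $\nabla^2\psi\preceq VI$ on $\R^K$ and $\nabla^2\psi\succeq vI$ on $\Theta$. We write $\theta=(s,\eta)\in\R\times\R^{K-1}$. The mean $\mu(\theta)=\partial_s\psi(\theta)$ is $V$-Lipschitz, and $\partial_s\mu\ge v$ on $\Theta$. The divergence
\[
\KL(\nu_\theta,\nu_{\theta'})=\cB(\theta,\theta')=\psi(\theta')-\psi(\theta)-\langle\theta'-\theta,\nabla\psi(\theta)\rangle
\]
is convex in $\theta'$, and is at least $v|\theta-\theta'|^2/2$ on $\Theta$. We fix $C_0$ such that $|\log(d\nu_\theta/d\nu_{\theta'})|\le C_0$ for all $\theta,\theta'\in\Theta$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such factors.

Given observations $X_1,\dots,X_n$, let $\ell_n(\theta)=\sum_{i\le n}\langle\theta,F(X_i)\rangle-n\psi(\theta)$, and let $\hat\theta_n$ be its maximizer over $\Theta$. We write $\hat\theta_{a,n}$ to specify the arm. The optimality condition $\langle\nabla\ell_n(\hat\theta_n),\hat\theta_n-\theta\rangle\ge0$ gives, for $\theta\in\Theta$,
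\begin{equation}\label{eq:pyth}
\ell_n(\hat\theta_n)-\ell_n(\theta)\ge n\cB(\hat\theta_n,\theta),\quad\text{with equality if $\hat\theta_n$ is interior to $\Theta$.}
\end{equation}
It also gives $v|\hat\theta_n-\theta|\le|\frac1n\sum_iF(X_i)-\nabla\psi(\theta)|$. By Hoeffding's inequality, samples from $\nu_\theta$ therefore satisfy, uniformly in $\theta\in\Theta$,
\begin{equation}\label{eq:hoef}
\P\{|\hat\theta_n-\theta|>u\}\le2Ke^{-cnu^2}.
\end{equation}

\subsection{Regular problems and closest alternatives}

\begin{definition}[Regular problem]
A problem is regular if its optimal arm is unique, all its parameters are interior to $\Theta$, and there is $C$ such that for all small $\delta>0$:
\begin{itemize}
\item[(R)] every $\theta\in\Theta$ with $\mu(\theta)\ge\mu^\star-\delta$ is within $C\delta$ of some $\theta'\in\Theta$ with $\mu(\theta')\ge\mu^\star+\delta$.
\end{itemize}
\end{definition}

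Condition (R) is a quantitative form of Assumption~1 of \cite{Mai17}. It holds when $\Theta$ is a box and $\mu>\mu^\star$ on the face where $s$ is largest, since it is then enough to increase $s$ by at most $2\delta/v$. Under (R), a sub-optimal arm satisfies
\[
\cK_a=\min_{\theta\in\Lambda}\cB(\theta_a,\theta),\qquad\text{where }\Lambda=\{\theta\in\Theta:\mu(\theta)\ge\mu^\star\}.
\]
We call the minimizers the \emph{closest alternatives}, and denote their set by $\cM$.

\subsection{The example of log-concave distributions}

Let $x_j=j/K$ for $0\le j\le K$, let $\nu_0$ be uniform on these points, and set
\[
F(x)=\big(x,\,-(x-x_1)_+,\dots,\,-(x-x_{K-1})_+\big),\qquad\Theta=[-K,K]\times[0,1]^{K-1}.
\]
The map $\theta\mapsto\nu_\theta$ is a diffeomorphism from $\R^K$ onto the open simplex, and $\nu_\theta$ is log-concave exactly when $\eta\ge0$. We call this model the \emph{log-concave model}. Its key property is that a whole open set of arms share the same closest alternative. Write $\theta^s=(s,0,\dots,0)$.

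\begin{lemma}[A shared alternative]\label{lem:shared}
There are non-empty open sets $\cU_s\subset\Theta$, for $|s|<1$, such that $\{(s,\theta):\theta\in\cU_s\}$ is open and the following holds. Every $\theta\in\cU_s$ has $\mu(\theta)<\mu(\theta^s)$, and $\theta^s$ minimizes $\cB(\theta,\cdot)$ over $\{\theta'\in\Theta:\mu(\theta')\ge\mu(\theta^s)\}$.
\end{lemma}

\begin{proof}
Let $\bar\mu=\mu(\theta^s)$. For $(\lambda,\beta)\in\R\times\R^{K-1}$, set
\[
\rho(x)=\nu_{\theta^s}(x)\big(1-\lambda(x-\bar\mu)\big),\qquad
\nu=\rho+\sum_{j=1}^{K-1}\beta_j\big(\delta_{x_{j-1}}-2\delta_{x_j}+\delta_{x_{j+1}}\big).
\]
The signed measure $\nu$ has mass one and mean $\bar\mu-\lambda\mathrm{Var}(\nu_{\theta^s})$. The second differences form a basis of the signed measures with zero mass and zero mean. Hence $(\lambda,\beta)\mapsto\nu$ is an affine bijection onto the signed measures of mass one, and it depends continuously on $s$.

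Let $\cU_s$ be the set of interior points $\theta$ of $\Theta$ for which $\nu_\theta$ has coordinates $0<\lambda<1$ and $\beta_j>0$ for all $j$. These conditions are open in $(s,\theta)$. For small $\lambda>0$, the distribution $\rho$ is strictly log-concave and close to $\nu_{\theta^s}$, so its parameter is interior to $\Theta$. Taking $\beta$ small shows that $\cU_s$ is not empty.

Now let $\theta\in\cU_s$, and let $\theta'\in\Theta$ have $\mu(\theta')\ge\bar\mu$. The function $\phi=\log(\nu_{\theta'}/\nu_{\theta^s})$ is concave, and $\rho$ is a probability distribution. Using $\beta_j>0$ and then Jensen's inequality,
\[
\cB(\theta,\theta^s)-\cB(\theta,\theta')=\int\phi\,d\nu_\theta\le\int\phi\,d\rho\le\log\int e^\phi d\rho=\log\big(1-\lambda(\mu(\theta')-\bar\mu)\big)\le0.\qedhere
\]
\end{proof}

Let $\cO$ be the set of two-armed problems $(\theta^\star,\theta_a)$ such that $\theta^\star$ is interior to $\Theta$, $\mu(\theta^\star)=\mu(\theta^s)$ for some $|s|<1$, and $\theta_a\in\cU_s$. This set is open and non-empty. Its problems are regular. Indeed, on the face $s=K$ the ratio $\nu_\theta/\nu_{\theta^1}$ is non-decreasing in $x$, so that $\mu(\theta)\ge\mu(\theta^1)>\mu^\star$.

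\section{Lower bounds for $K$-dimensional exponential families}\label{sec:main}

\subsection{Previous work on second-order terms}

Building on Lai \cite{Lai88}, Maillard \cite[Corollary~2]{Mai17} bounds the crossing probability of \KLUCBp\ at round $t$ by a term of order $t^{-1}(\log t)^{K/2-1-\xi}$, for $K/2-1\le\xi\le K/2$. The bound is restricted to the event that the empirical parameter stays in a well-conditioned set. No lower bound is given there.

Capp\'e et al.\ \cite{CGMMS13} bound the remainder of \KLUCB\ by $O(\sqrt{\log T})$ in dimension one, and Honda \cite{Hon19} proves the first-order optimality of \KLUCBp\ for Bernoulli rewards. For the model of all distributions on $[0,1]$, Honda and Takemura \cite{HT15} obtain a negative remainder of order $\log\log T$. Garivier et al.\ \cite{GHMS22} obtain $-\log\log T+O(1)$ when the horizon is known.

The closest lower bound is that of \cite[Section~4]{GMS19}: super-fast strategies satisfy $\rem_a(T)\ge-O(\log\log T)$ in well-behaved models. It leaves open whether the dimension has any cost. We are not aware of a published lower bound in this setting that grows with $K$, or that forces a positive remainder.

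Related effects are known in sequential testing. Pollak \cite{Pol78} shows that an unknown one-dimensional alternative costs a term $\frac12\log\log$. Ties among finitely many hypotheses produce a square-root term, see Dragalin, Tartakovsky and Veeravalli \cite{DTV00} and Liu and Song \cite{LS26}.

\subsection{Main results}

\begin{theorem}[Cost of the dimension]\label{thm:lower}
Consider the log-concave model of dimension $K\ge2$. For every super-fast strategy and almost every problem in $\cO$,
\[
\limsup_{T\to\infty}\Big[\rem_a(T)-\Big(\frac K2-2\Big)\log\log T\Big]>-\infty .
\]
\end{theorem}

\begin{theorem}[Matching upper bound]\label{thm:upper}
Consider any model of dimension $K$.
\begin{itemize}
\item[(i)] \KLUCB\ and \KLUCBp\ are polylogarithmic for every $\xi$, and super-fast for $\xi\ge K/2-1$.
\item[(ii)] For every $\xi$ and almost every regular problem, \KLUCBp\ satisfies, for each sub-optimal arm,
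\[
\rem_a(T)\le(\xi-1)\log\log T+O(1).
\]
In the log-concave model, this holds for every problem in $\cO$.
\end{itemize}
\end{theorem}

The two bounds meet at $\xi=K/2-1$, which gives the following statement at once.

\begin{corollary}[The critical value]
\KLUCBp\ is super-fast in all models of dimension $K$ if and only if $\xi\ge K/2-1$. For any super-fast strategy, the problems of $\cO$ on which its regret is smaller than that of \KLUCBp\ with $\xi=K/2-1$, by an amount tending to infinity, form a null set.
\end{corollary}

\begin{remark}
In \cite{Mai17}, the value $K/2-1$ is read as a summability threshold for the crossing probabilities. In a compact model they are in fact summable for every $\xi$ once the gap is fixed (Lemma~\ref{lem:cross}). The value is critical because of gaps that shrink with $T$.
\end{remark}

The words ``almost every'' cannot be removed from Theorem~\ref{thm:upper}. The next result lists what can happen on the remaining problems when the boundary of $\Theta$ plays no role.

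\begin{theorem}[All second-order exponents]\label{thm:exponents}
\begin{itemize}
\item[(i)] Consider a regular problem and a sub-optimal arm whose closest alternatives are interior to $\Theta$. There are $\kappa\ge0$ and $\gamma\in\Gamma=\{1/3\}\cup(\mathbb{Q}\cap[2/5,1/2])$ such that every polylogarithmic strategy satisfies
\[
\rem_a(T)\ge(1+o(1))\,\kappa(\log T)^\gamma-O(\log\log T),
\]
while \KLUCB\ and \KLUCBp\ satisfy, for every $\xi$,
\[
\rem_a(T)=(1+o(1))\,\kappa(\log T)^\gamma+O(\log\log T).
\]
\item[(ii)] Every $\gamma\in\Gamma$ occurs with $\kappa>0$, for a two-armed problem in a finitely supported family. The values $1/3$ and $1/2$ occur with $K=2$.
\end{itemize}
\end{theorem}

\begin{remark}
When $\kappa>0$, no boundary crossing inequality can lead to a bound $f(T)/\cK_a+O(\log\log T)$ on the number of pulls. The example with $\gamma=1/2$ has two closest alternatives. Thus the optimality system in \cite[Section~3.2]{Mai17} can have several solutions even in a minimal family.
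\end{remark}

\begin{remark}
The examples do not depend on the compactness of $\Theta$. Their proofs show that $\cK_a$ is unchanged if the model is enlarged to all log-concave distributions on $K+1$ points in Theorem~\ref{thm:lower}, or to the full family $\theta\in\R^K$ in Theorem~\ref{thm:exponents}(ii). A uniform guarantee on the larger model implies one on the smaller, so the lower bounds carry over.
\end{remark}

\noindent\textbf{Discussion of the proof techniques}

\noindent-\textbf{Mixtures.} Theorem~\ref{thm:lower} compares a single alternative with a mixture over a $K$-dimensional set of problems. The mixture gains the mutual information $\frac K2\log n$ of Rissanen \cite{Ris86} and Clarke and Barron \cite{CB90}, with $n$ of order $\log T$. Lemma~\ref{lem:shared} is what allows one alternative to serve the whole mixture. Its affine tilt comes from the dual formula of Honda and Takemura \cite{HT10}.

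\noindent-\textbf{Boundary crossing.} The super-fast part of Theorem~\ref{thm:upper}(i) follows the peeling and mixture arguments of \cite{Lai88,Mai17}. We give a proof because we need constants that are uniform up to the boundary of $\Theta$.

\noindent-\textbf{Singularities.} Theorem~\ref{thm:exponents} reduces the regret to a first passage time, and then to a \L ojasiewicz exponent (see \cite{Gwo99}) of the divergence along the surface $\{\mu=\mu^\star\}$. For the converse, we build an exponential family around any given polynomial singularity.

\section{Analysis of the cost of the dimension: proof of Theorem~\ref{thm:lower}}\label{sec:lower}

By Fubini's theorem we may fix $\theta^\star$, and hence $s$. Let $\P_\theta$ be the law of the game when arm $a$ has parameter $\theta$, and let $\P^t_\theta$ be the law of the first $t$ rounds. For $\theta\in\cU_s$, Lemma~\ref{lem:shared} gives $\cK_a=\cB(\theta,\theta^s)$.

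Suppose that the conclusion fails on a subset of $\cU_s$ of positive measure. By Egorov's theorem, there are a compact set $\cV\subset\cU_s$ of positive measure and a function $\omega(t)\to\infty$ such that
\begin{equation}\label{eq:contra}
\cB(\theta,\theta^s)\,\E_\theta[N_a(t)]\le\log t+(K/2-2)\log\log t-\omega(t)\qquad\text{for all }\theta\in\cV,\ t\ge3 .
\end{equation}
In particular $\E_\theta[N_a(t)]\le C\log t$ on $\cV$. Let $\pi$ be the uniform distribution on $\cV$ and let $\Q=\int\P_\theta\,d\pi(\theta)$. Throughout this section $t$ exceeds a large constant $t_0$, and no constant depends on $t$ or $T$.

\subsection{Information on the parameter}

Let $I_t$ be the mutual information between $\theta\sim\pi$ and the first $t$ rounds. We show that
\begin{equation}\label{eq:info}
I_t\ge\frac K2\log\log t-C .
\end{equation}
Let $k=\lfloor\log t/(2C_0)\rfloor$. Under $\P_{\theta^1}$, arm $a$ is optimal with a fixed gap, so Markov's inequality gives $\P_{\theta^1}\{N_a(t)<k\}\le C\log t/t$. On this event, the likelihood ratio of $\P^t_\theta$ to $\P^t_{\theta^1}$ is at most $e^{C_0k}\le\sqrt t$. Hence $\P_\theta\{N_a(t)<k\}\le C\log t/\sqrt t$ for all $\theta\in\Theta$.

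Set $\tilde\theta=\hat\theta_{a,k}$ if $N_a(t)\ge k$, and $\tilde\theta=\theta^s$ otherwise. This is a function of the first $t$ rounds. By \eqref{eq:hoef},
\[
\E_\theta|\tilde\theta-\theta|^2\le C/k+C\log t/\sqrt t\le C/\log t .
\]
Write $\mathsf h$ for differential entropy. Then $I_t\ge\mathsf h(\theta)-\mathsf h(\theta-\tilde\theta)$, and $\mathsf h(\theta)$ is the logarithm of the volume of $\cV$. The Gaussian law maximizes entropy for a given second moment, so $\mathsf h(\theta-\tilde\theta)\le\frac K2\log(C/\log t)$. This proves \eqref{eq:info}.

\subsection{Change of measure}

Fix a large $T$, and let $\delta=1/\log T$ and $\P'=\P_{\theta^{s+\delta}}$. For $t\le T$ and $\theta\in\cV$, the chain rule gives
\[
\KL(\P^t_\theta,\P'^t)=\E_\theta[N_a(t)]\,\cB(\theta,\theta^{s+\delta})\le\E_\theta[N_a(t)]\,\cB(\theta,\theta^s)+C,
\]
because $\cB(\theta,\cdot)$ is Lipschitz and $\delta\,\E_\theta[N_a(t)]\le C$. By \eqref{eq:contra} and \eqref{eq:info},
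\[
\KL(\Q^t,\P'^t)=\int\KL(\P^t_\theta,\P'^t)\,d\pi(\theta)-I_t\le\log t-2\log\log t-\omega(t)+C .
\]
The event $A_t=\{N_a(t)\le t/4\}$ satisfies $\Q(A_t)\ge1-C\log t/t$. By data processing,
\[
\Q(A_t)\log\big(1/\P'(A_t)\big)\le\KL(\Q^t,\P'^t)+\log2 .
\]
The right-hand side is at most $C\log t$, so dividing it by $\Q(A_t)$ adds at most a constant. Therefore
\begin{equation}\label{eq:starve}
\P'(A_t)\ge c\,e^{\omega(t)}\,\frac{(\log t)^2}{t}\qquad\text{for }t_0\le t\le T .
\end{equation}

\subsection{Combining the time scales}

Under $\P'$, the arm $a^\star$ with parameter $\theta^\star$ is sub-optimal, with a gap of at least $v\delta$. On $A_t$, with $t=2^j$, it is pulled at least $t/4$ times during the rounds in $(t/2,t]$. These intervals are disjoint. By \eqref{eq:starve} and the super-fast guarantee,
\[
c\sum_{j:\ t_0\le2^j\le T}e^{\omega(2^j)}j^2\ \le\ \E'[N_{a^\star}(T)]\ \le\ \frac{C\log T}{v^2\delta^2}=\frac{C}{v^2}(\log T)^3 .
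\]
Since $\omega\to\infty$, the left-hand side divided by $(\log T)^3$ tends to infinity. This contradiction proves Theorem~\ref{thm:lower}.\qed

\section{Matching upper bounds: proof of Theorem~\ref{thm:upper}}\label{sec:upper}

\subsection{Boundary crossing, uniformly in the gap}

Consider samples from $\nu_{\theta^\star}$, where $\theta^\star\in\Theta$, and let $0<\epsilon\le1$. Let $E_t(\epsilon)$ be the event that, for some $n\le t$,
\[
n\cB(\hat\theta_n,\theta)>f(t/n)\quad\text{for all $\theta\in\Theta$ with }\mu(\theta)\ge\mu(\theta^\star)-\epsilon .
\]
We apply this to the samples of $a^\star$. Outside $E_t(\epsilon)$, both strategies have $U_{a^\star}(t)\ge\mu^\star-\epsilon$.

\begin{lemma}[Boundary crossing]\label{lem:cross}
For every $\xi$, $\sum_{t\ge1}\P(E_t(\epsilon))\le C\epsilon^{-C}$. If $\xi\ge K/2-1$, then $\P(E_t(\epsilon))\le C/(t\epsilon^2)$. The constants depend only on the model and on $f$.
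\end{lemma}

\begin{proof}
Let $W_n=n\cB(\hat\theta_n,\theta^\star)$ and $D_n=|\hat\theta_n-\theta^\star|$. We first show that for $k\ge1$ and $x>0$,
\begin{equation}\label{eq:block}
\P\{\exists n\in[k,2k):W_n\ge x\}\le C(1+x)^{K/2}e^{-x}.
\end{equation}
Let $r=2\sqrt{2x/(kv)}$. If $W_n\ge x$, then some $\tilde\theta$ within $r$ of $\theta^\star$ has $\ell_n(\tilde\theta)-\ell_n(\theta^\star)\ge x$. When $D_n\le r$, take $\hat\theta_n$ and use \eqref{eq:pyth}. Otherwise, take the point of $[\theta^\star,\hat\theta_n]$ at distance $r/2$ from $\theta^\star$, where strong concavity gives a gain of at least $\frac{nv}2\cdot\frac r2(D_n-\frac r2)\ge x$.

Let $M_n$ be the average of $e^{\ell_n(\theta)-\ell_n(\theta^\star)}$ over the ball of $\R^K$ with center $\theta^\star$ and radius $r+k^{-1/2}$. It is a non-negative martingale with mean one. The average of $\ell_n$ over the ball with center $\tilde\theta$ and radius $k^{-1/2}$ is at least $\ell_n(\tilde\theta)-V$. Jensen's inequality then gives $M_n\ge(1+r\sqrt k)^{-K}e^{x-V}$, and \eqref{eq:block} follows from the maximal inequality.

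Now suppose that $E_t(\epsilon)$ occurs at $n$, and write $f_n=f(t/n)$. Then $\mu(\hat\theta_n)<\mu(\theta^\star)-\epsilon$, so $D_n>\epsilon/V$. The point of $[\theta^\star,\hat\theta_n]$ at distance $\epsilon/V$ from $\theta^\star$ has mean at least $\mu(\theta^\star)-\epsilon$. By convexity, $f_n<(1-\epsilon/(VD_n))W_n$. Since $D_n$ is at most the diameter of $\Theta$ and at most $\sqrt{2W_n/(nv)}$, we get
\[
W_n\ge f_n+c\epsilon\big(f_n+\sqrt{nf_n}\big).
\]
Let $k\le t$ be a power of $2$ and let $l_k=2+\log(t/k)$. For $n\in[k,2k)$ with $n\le t$, we have $f_n\asymp l_k$ and $e^{-f_n}\le C(k/t)l_k^{-\xi}$. Applying \eqref{eq:block} to each block, and decreasing $c$ to absorb polynomial factors,
\[
\P(E_t(\epsilon))\le C\sum_{k=2^i\le t}\frac kt\,l_k^{K/2-\xi}\exp\big(-c\epsilon l_k-c\epsilon\sqrt{kl_k}\big).
\]
The first claim follows from $\sum_{t\ge k}t^{-1}l_k^{K/2-\xi}e^{-c\epsilon l_k}\le C\epsilon^{-C}$ and $\sum_{k=2^i}ke^{-c\epsilon\sqrt k}\le C\epsilon^{-2}$. If $\xi\ge K/2-1$, the bound is at most $\frac Ct\sum_ky_ke^{-c\epsilon\sqrt{y_k}}$ with $y_k=kl_k$. Since $y_{2k}\ge1.3\,y_k$, this is at most $C/(t\epsilon^2)$.
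\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
Take $\epsilon=\Delta_a/3$, and suppose that $a$ is pulled at round $t+1\le T$ with $N_a(t)=n\ge1$. If $E_t(\epsilon)$ does not occur and $\mu(\hat\theta_{a,n})\le\mu_a+\epsilon$, then $U_a(t)\ge\mu(\hat\theta_{a,n})+\epsilon$, which forces $n\le Cf(T)/\epsilon^2$. By \eqref{eq:hoef}, the expected number of $n$ with $\mu(\hat\theta_{a,n})>\mu_a+\epsilon$ is at most $C/\epsilon^2$. Thus $\E[N_a(T)]\le C\log T/\Delta_a^2+\sum_{t\le T}\P(E_t(\epsilon))$, and Lemma~\ref{lem:cross} concludes.
\end{proof}

\subsection{A first passage time}

From now on we fix a regular problem and a sub-optimal arm $a$, and constants may depend on them. Using the samples of $a$, define for $x\ge0$
\[
L_n=\min_{\theta\in\Lambda}\big(\ell_n(\theta_a)-\ell_n(\theta)\big),\qquad\tau(x)=\min\{n:L_n>x\},\qquad m(x)=\cK_a\,\E[\tau(x)].
\]
Fix $\theta_0\in\cM$, and set
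\[
g(\theta)=\cB(\theta_a,\theta)-\cK_a,\qquad H(z)=\max_{\theta\in\Lambda}\big(\langle\theta-\theta_0,z\rangle-g(\theta)\big).
\]
The function $H$ is convex, Lipschitz and non-negative, with $H(0)=0$. Let $S_n=\sum_{i\le n}(F(X_{a,i})-\nabla\psi(\theta_a))$. Since $\ell_n(\theta_a)-\ell_n(\theta)=n\cB(\theta_a,\theta)-\langle\theta-\theta_a,S_n\rangle$, we have
\begin{equation}\label{eq:L}
L_n=n\cK_a-\langle\theta_0-\theta_a,S_n\rangle-nH(S_n/n).
\end{equation}
In particular $|L_n-n\cK_a|\le C|S_n|$, and Hoeffding's inequality gives
\begin{equation}\label{eq:Ltail}
\P\{L_n\le n\cK_a/2\}\le Ce^{-cn}.
\end{equation}

\begin{lemma}[First passage]\label{lem:passage}
\begin{itemize}
\item[(a)] For $x,y\ge0$, we have $0\le m(x+y)-m(x)\le C(1+y)$ and $\E\,\#\{n\ge0:L_n\le x\}\le\E[\tau(x)]+C$.
\item[(b)] If $H(z)=O(|z|^2)$ near $0$, then $m(x)=x+O(1)$.
\item[(c)] Suppose that $1\le p<2$ and that $r^{-p}H(rz)\to H_0(z)$ locally uniformly as $r\downarrow0$. Then, for a centered Gaussian vector $\zeta$ with covariance $\nabla^2\psi(\theta_a)$,
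\[
m(x)=x+\big(\E[H_0(\zeta)]+o(1)\big)(x/\cK_a)^{1-p/2}\qquad\text{as }x\to\infty .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Being a minimum of random walks, $L$ satisfies $L_{n+k}\ge L_n+L'_k$, where $L'$ is built from the samples after the $n$-th. We use this at $n=\tau(x)$, where $L'$ has the same law as $L$. It gives $\E[\tau(x+y)]\le\E[\tau(x)]+\E[\tau(y)]$. It also shows that $L_{\tau(x)+k}\le x$ implies $L'_k\le0$. Both claims of (a) now follow from \eqref{eq:Ltail}.

Write $\tau=\tau(x)$ with $x\ge1$. The increments of $L$ are bounded by $C_0$, so $x<L_\tau\le x+C_0$ and $\tau\ge x/C_0$. Wald's identity applied to \eqref{eq:L} gives
\[
m(x)=x+\E[R]+O(1),\qquad R=\tau H(S_\tau/\tau).
\]
Set $p=2$ in case (b). In both cases $H(z)\le C|z|^p$ for all $z$, since $H$ is Lipschitz. Thus $0\le R/x^{1-p/2}\le C(|S_\tau|/\sqrt x)^p$. Wald's second identity gives $\E|S_\tau|^2\le C\E[\tau]\le Cx$. This proves (b), and shows that $R/x^{1-p/2}$ is uniformly integrable when $p<2$.

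By the law of large numbers, $\tau/x\to1/\cK_a$ almost surely. Anscombe's central limit theorem for random indices then gives $S_\tau/\sqrt\tau\to\zeta$ in law. Hence $R/\tau^{1-p/2}=\tau^{p/2}H(\tau^{-1/2}\,S_\tau/\sqrt\tau)$ converges in law to $H_0(\zeta)$, and (c) follows.
\end{proof}

\subsection{From the number of pulls to the first passage time}

\begin{lemma}[Upper bound]\label{lem:up}
\KLUCBp\ satisfies $\cK_a\E[N_a(T)]\le m\big(\log T+(\xi-1)\log\log T\big)+O(1)$. The same holds for \KLUCB\ with $\xi$ in place of $\xi-1$.
\end{lemma}

\begin{proof}
Let $\epsilon$ be half the smallest positive gap. Choose $n_0$ such that $n_0^{-1/3}$ is smaller than $\epsilon/(2V)$ and than the distance from each $\theta_b$ to the boundary of $\Theta$. Let $\sigma\ge n_0$ be the smallest integer such that $|\hat\theta_{b,n}-\theta_b|\le n^{-1/3}$ for all arms $b$ and all $n>\sigma$. By \eqref{eq:hoef} and Lemma~\ref{lem:cross}, the variable
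\[
\Xi=1+\sigma+\sum_{t\ge1}\mathbf 1_{E_t(\epsilon)}
\]
has finite mean.

\emph{A rough bound.} Suppose that a sub-optimal arm $b$ is pulled at round $t+1$, outside $E_t(\epsilon)$, with $n=N_b(t)>\sigma$. Then $U_b(t)\ge\mu(\hat\theta_{b,n})+\epsilon/2$, which forces $n\le C_1f(t)$ for a constant $C_1$. Hence
\begin{equation}\label{eq:rough}
N_b(t)\le C_1f(t)+\Xi\qquad\text{for all }t .
\end{equation}
It follows that $N_{a^\star}(t)\ge t/2>\sigma$ for all $t\ge C_2\Xi$, where $C_2$ is a constant. Let $t_1=\lceil\max\{C_2\Xi,(\log T)^3\}\rceil$. For $t\ge t_1$,
\[
U_{a^\star}(t)\ge\mu(\hat\theta_{a^\star,N_{a^\star}(t)})\ge\mu^\star-2V/\log T .
\]
Moreover $N_a(t_1)\le C\Xi+C\log\log T$ by \eqref{eq:rough}.

\emph{The main pulls.} Let $n_1=\log T/(2C_0)$, with $T$ large. Suppose that $a$ is pulled at round $t+1\le T$, where $t\ge t_1$, and that $n=N_a(t)$ satisfies $\max\{\sigma,n_1\}<n\le C_1f(T)$. Since $\hat\theta_{a,n}$ is interior, \eqref{eq:pyth} shows that some $\theta\in\Theta$ with $\mu(\theta)\ge\mu^\star-2V/\log T$ has
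\[
\ell_n(\theta_a)-\ell_n(\theta)\le n\cB(\hat\theta_{a,n},\theta)\le f(T/n_1).
\]
By (R), $\theta$ is within $C/\log T$ of $\Lambda$. As $\ell_n$ is $Cn$-Lipschitz, we obtain
\[
L_n\le x:=\log T+(\xi-1)\log\log T+C .
\]

\emph{Counting.} The pulls of $a$ correspond to the values $n=0,\dots,N_a(T)-1$. For $n\le n_1$ we have $L_n\le C_0n\le x$. At most $C\Xi$ values satisfy $n_1<n\le\max\{\sigma,N_a(t_1)\}$, and at most $\Xi$ values exceed $C_1f(T)$. All other values have $L_n\le x$ by the previous step. Thus $N_a(T)\le\#\{n\ge0:L_n\le x\}+C\Xi$, and Lemma~\ref{lem:passage}(a) concludes. For \KLUCB, replace $f(T/n_1)$ by $f(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
By Lemmas~\ref{lem:passage}(b) and \ref{lem:up}, it suffices to show that $H(z)=O(|z|^2)$. Fix the other arms, and hence $\Lambda$. Consider the convex function $\Phi(y)=\max_{\theta\in\Lambda}(\langle\theta,y\rangle-\psi(\theta))$. At $y=\nabla\psi(\theta_a)$, the point $\theta_0$ is a subgradient of $\Phi$, and
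\[
H(z)=\Phi(y+z)-\Phi(y)-\langle\theta_0,z\rangle .
\]
By Alexandrov's theorem, a finite convex function has a second-order expansion at almost every point. Since $\nabla\psi$ is a diffeomorphism onto its image, $H(z)=O(|z|^2)$ for almost every $\theta_a$. For a problem in $\cO$, Lemma~\ref{lem:shared} shows that $\theta^s$ attains the maximum in $\Phi$ on the open set $\nabla\psi(\cU_s)$. So $\Phi$ is affine there, and $H$ vanishes near $0$.
\end{proof}

\section{Exceptional problems: proof of Theorem~\ref{thm:exponents}}\label{sec:exponents}

\subsection{No strategy beats the first passage time}

\begin{lemma}[Lower bound]\label{lem:low}
On a regular problem, every polylogarithmic strategy satisfies $\cK_a\E[N_a(T)]\ge m(\log T)-O(\log\log T)$.
\end{lemma}

\begin{proof}
Let $l=\log T$, $\bar n=\lceil2l/\cK_a\rceil$ and $N=N_a(T)$. Let $x=l-C_3\log l$, where $C_3$ is chosen below, and let $\tau=\tau(x)$. By (R), there is a set $\cN\subset\{\theta\in\Theta:\mu(\theta)\ge\mu^\star+1/l\}$ of at most $Cl^K$ points such that every point of $\Lambda$ is within $C/l$ of $\cN$.

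Let $\P_\theta$ be the law of the game when $\theta_a$ is replaced by $\theta\in\cN$. All other arms then have gaps of at least $1/l$. By Markov's inequality, $\P_\theta\{N\le\bar n\}\le Cl^C/T$.

If $N<\min\{\tau,\bar n\}$, then $L_N\le x$, so some $\theta\in\cN$ has $\ell_N(\theta_a)-\ell_N(\theta)\le x+C$. This difference is the log-likelihood ratio of $\P$ to $\P_\theta$ over $T$ rounds. A change of measure and a union bound give
\[
\P\big\{N<\min\{\tau,\bar n\}\big\}\le Cl^K\,e^{x}\,l^C/T\le C/l
\]
when $C_3$ is large enough. Hence $\E[N]\ge\E[\min\{\tau,\bar n\}]-C$. By \eqref{eq:Ltail}, $\E[(\tau-\bar n)_+]\le C$. Lemma~\ref{lem:passage}(a) concludes.
\end{proof}

\subsection{Which exponents are possible}

By Theorem~\ref{thm:upper}(i) and Lemmas~\ref{lem:passage}(a), \ref{lem:up} and \ref{lem:low}, part (i) of Theorem~\ref{thm:exponents} reduces to an expansion of $m(x)-x$. We use the following property of globally subanalytic functions, see \cite{DM96}.

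\medskip\noindent\textbf{Fact.} \emph{Suppose that the graph of $h:(0,r_0)\to[0,\infty)$ is defined by a first-order formula over $\R$ involving polynomials and restrictions of analytic functions to compact boxes. Then either $h$ vanishes near $0$, or $h(r)\sim cr^p$ as $r\downarrow0$, with $c>0$ and $p$ rational.}
\medskip

\paragraph{Scaling limit}
A maximizer in $H(z)$ satisfies $g(\theta)\le C|z|$, so it is close to $\cM$ when $z$ is small. Since $\cM$ is interior to $\Theta$, we may then replace $\Theta$ by a finite union of closed balls in the definition of $H$. The Fact thus applies to $h(r)=\max_{|z|\le r}H(z)$, and to $r\mapsto H(rz)$ for each $z$.

If $h(r)=O(r^2)$, Lemma~\ref{lem:passage}(b) gives the result with $\kappa=0$. Otherwise $h(r)\sim cr^p$ with $1\le p<2$. For each $z$, the ratio $r^{-p}H(rz)$ is bounded, so by the Fact it has a limit $H_0(z)$. Pointwise convergence of finite convex functions is locally uniform. Therefore $H_0$ is continuous and non-negative, and its maximum on the unit ball is $c>0$. Lemma~\ref{lem:passage}(c) gives the result with
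\[
\gamma=1-p/2,\qquad\kappa=\cK_a^{-\gamma}\,\E[H_0(\zeta)]>0 .
\]
It remains to compute $p$.

\paragraph{Several closest alternatives}
If $\cM$ contains $\theta'\neq\theta_0$, then $H(z)\ge\langle\theta'-\theta_0,z\rangle$. So $p=1$ and $\gamma=1/2$.

\paragraph{One closest alternative}
Let $\cM=\{\theta_0\}$, with $\theta_0=(s_0,\eta_0)$. On $\Lambda$ we have $\partial_sg=\mu-\mu_a\ge\Delta_a$. For small $z$, the maximizers in $H(z)$ therefore lie on the surface $\{\mu=\mu^\star\}$. Near $\theta_0$, this surface is the graph of an analytic function $s(\eta)$. The function
\[
J(\eta)=g(s(\eta),\eta)
\]
is analytic and non-negative, with an isolated zero at $\eta_0$. By the Fact, $\min_{|\eta-\eta_0|=u}J(\eta)\sim cu^q$ for a rational $q\ge2$, which we call the \emph{exponent} of $J$. On the graph we have $|\theta-\theta_0|\asymp|\eta-\eta_0|$. Hence
\begin{equation}\label{eq:gamma}
h(r)=\max_\eta\big(r\,|(s(\eta),\eta)-\theta_0|-J(\eta)\big)\asymp r^{q/(q-1)},\qquad\text{so that}\quad\gamma=\frac{q-2}{2(q-1)}.
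\end{equation}
The case $q=2$ gives $\kappa=0$, the case $q=4$ gives $\gamma=1/3$, and the rationals $q\ge6$ correspond to the rationals in $[2/5,1/2)$.

No other value of $q$ is possible. Write $\eta-\eta_0=(u,w)$, where $w$ lies in the kernel of $\nabla^2J(\eta_0)$ and $u$ in its orthogonal complement. If the kernel is trivial, then $q=2$. Otherwise, $J$ is locally strongly convex in $u$. The implicit function theorem gives an analytic minimizer $u(w)$, and $\tilde J(w)=J(u(w),w)$ satisfies
\[
J(u,w)-\tilde J(w)\asymp|u-u(w)|^2,\qquad0\le\tilde J(w)\le J(0,w)=O(|w|^3).
\]
As $\tilde J\ge0$, its cubic term vanishes. So $\tilde J=P_4+P_5+O(|w|^6)$, with $P_i$ homogeneous of degree $i$ and $P_4\ge0$. If $P_4$ is positive definite, then $q=4$. If $P_4(w)=0$ for some $w\ne0$, then non-negativity along the line $\R w$ forces $P_5(w)=0$, and $q\ge6$. This proves Theorem~\ref{thm:exponents}(i).\qed

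\subsection{An exponential family with a prescribed singularity}

\begin{lemma}[Realization]\label{lem:real}
Let $G\ge0$ be a polynomial on $\R^d$ that vanishes on a non-empty finite set $\cZ$, and satisfies $G\ge c\,\dist(\cdot,\cZ)^q$ near $\cZ$. There are a finitely supported model of dimension $d+1$ and a regular two-armed problem with the following properties. The closest alternatives are interior to $\Theta$ and are in bijection with $\cZ$. Near each of them, $J(\eta)\asymp G(\sinh\eta)$, where $\sinh$ acts on each coordinate.
\end{lemma}

\begin{proof}
\emph{Preparation.} Fix an integer $k\ge q$. Add to $G$ a high power of $\prod_{z\in\cZ}|u-z|^2$. This changes $G$ only by a bounded factor near $\cZ$. We may thus assume that $G$ vanishes exactly on $\cZ$, and that $G(u)\ge c|u|^D$ at infinity, where $D=\deg G$. We may also assume that $D$ is so large that polynomials of degree at most $D$ can take any prescribed derivatives of orders $0$ to $k$ on $\cZ$.

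Let $\cZ'=\sinh^{-1}(\cZ)$, $\cY=\{y\in\mathbb Z^d:|y|_1\le D\}$, $e_y(\eta)=e^{\langle\eta,y\rangle}$ and $\Sigma=\sum_{y\in\cY}e_y$. Every polynomial of degree at most $D$ in $\sinh\eta$ is a linear combination of the $e_y$. In particular
\[
P(\eta):=G(\sinh\eta)=\sum_{y\in\cY}P_y\,e_y(\eta).
\]
Since $\Sigma\le C(1+|\sinh\eta|)^D$, the ratio $P/\Sigma$ is bounded away from $0$ outside any neighborhood of $\cZ'$.

\emph{The family.} We use rewards in $[-2,2]$. An affine map sends them to $[0,1]$ and only rescales $s$. Choose distinct numbers $x_y\in(1,2)$, and let
\[
\cX=\{0\}\cup\{\pm x_y:y\in\cY\},\qquad F(0)=0,\qquad F(\pm x_y)=(\pm x_y,y).
\]
For $\delta>0$ and $w\in(1/2,2)^{\cY}$, let $\nu_0$ give mass $1$ to $0$, mass $\delta$ to $x_y$, and mass $\delta w_y$ to $-x_y$. Then
\[
\psi=\log(1+\delta Z_w),\qquad Z_w(s,\eta)=\sum_{y\in\cY}e_y(\eta)\big(e^{sx_y}+w_ye^{-sx_y}\big).
\]
The convex hull of $F(\cX)$ contains $[-1,1]\times\cY$, so $(-1/2,0)$ lies in its interior. For a finitely supported family, this interior is the range of $\nabla\psi$. We define $\theta_a$ by $\nabla\psi(\theta_a)=(-1/2,0)$, and take any optimal arm with mean $\mu^\star=0$.

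\emph{The alternatives.} We have $\mu(s,\eta)\ge0$ exactly when $s\ge s_w(\eta)$, where $s_w(\eta)\in(-1,1)$ is the unique root of $\partial_sZ_w(\cdot,\eta)$. This root is analytic in $(w,\eta)$ and does not depend on $\delta$. For $|s|\le1$ we have $\partial_s^2Z_w\asymp\Sigma$, uniformly in $\eta$ and $w$. Therefore
\begin{equation}\label{eq:ds}
\frac{\partial s_w}{\partial w_y}=\frac{x_y\,e_y\,e^{-s_wx_y}}{\partial_s^2Z_w}
\end{equation}
is bounded uniformly in $\eta$. For small $\epsilon>0$, set $w^0_y=1+\epsilon P_y/x_y$. Then $\partial_sZ_{w^0}(0,\eta)=-\epsilon P(\eta)$, and so
\begin{equation}\label{eq:sw0}
s_{w^0}\asymp\epsilon P/\Sigma\qquad\text{on }\R^d .
\end{equation}
Up to an additive constant, $\cB(\theta_a,\theta)$ equals $\psi(\theta)+s/2$. It is increasing in $s$ above the graph of $s_w$, and on the graph it equals
\[
J_{w,\delta}(\eta)=\tfrac12s_w(\eta)+\log\big(1+\delta Z_w(s_w(\eta),\eta)\big).
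\]
By \eqref{eq:sw0}, the function $J_0=J_{w^0,0}$ has the required shape. It remains to preserve this shape for some $\delta>0$.

\emph{Correcting the weights.} Let $\Psi(w,\delta)$ be the vector of derivatives of $J_{w,\delta}$ of orders $0$ to $k$ at the points of $\cZ'$. It is smooth near $\delta=0$. At $w=\mathbf 1$ we have $s_w=0$. The functions \eqref{eq:ds} are then non-zero multiples of the $e_y$, divided by one positive analytic function. By the choice of $D$, the differential $\partial_w\Psi(\mathbf 1,0)$ is onto. We fix $\epsilon$ so small that $\partial_w\Psi(w^0,0)$ is still onto. The implicit function theorem gives $w(\delta)\to w^0$, as $\delta\downarrow0$, such that
\[
\Psi(w(\delta),\delta)=\Psi(w^0,0).
\]

Write $J_\delta=J_{w(\delta),\delta}$, and fix small closed balls around the points of $\cZ'$. On these balls, $J_\delta\to J_0$ together with all derivatives. Taylor's formula and \eqref{eq:sw0} then give, for small $\delta$,
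\[
|J_\delta-J_0|\le o(1)\,\dist(\cdot,\cZ')^{k+1}\le J_0/2 .
\]
Outside the balls, \eqref{eq:ds} and \eqref{eq:sw0} give $J_\delta\ge s_{w(\delta)}/2\ge J_0-C|w(\delta)-w^0|\ge c>0$ for small $\delta$.

Fix such a $\delta$. Then $J_\delta\ge0$ vanishes exactly on $\cZ'$, and $J_\delta\asymp P$ near $\cZ'$. The closest alternatives in the whole of $\R^{d+1}$ are thus the points of the graph above $\cZ'$, and $J=J_\delta$. Take for $\Theta$ a cube centered at $0$, with half-side larger than $1$, whose interior contains these points and both arms. We have $\mu>0$ on the face where $s$ is largest, so the problem is regular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponents}(ii)]
Apply Lemma~\ref{lem:real}. With $d=1$ and $G(u)=(u^2-1)^2$, there are two closest alternatives, and $\gamma=1/2$. With $d=1$ and $G(u)=u^4$, equation \eqref{eq:gamma} gives $\gamma=1/3$. For a rational $\gamma\in[2/5,1/2)$, the number $q=(2-2\gamma)/(1-2\gamma)$ is rational and at least $6$. Lemma~\ref{lem:poly} in the appendix provides a polynomial with exponent $q$, and \eqref{eq:gamma} concludes.
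\end{proof}

\section*{Conclusion}

The value $\xi=K/2-1$ arose in \cite{Mai17} from an upper bound on boundary crossing probabilities. We have shown that it is the exact worst-case cost of the dimension for super-fast strategies on typical problems. We have also shown that the other term of the regret can exceed every multiple of $\log\log T$, and we have listed its possible orders when the closest alternatives are interior.

Theorem~\ref{thm:lower} is a statement about the upper limit in $T$, and it uses a model whose closest alternative lies on an edge of the parameter set. We have not determined the best coefficient of $\log\log T$ for every model. The proof suggests that it is governed by the dimension of the set of arms that share a closest alternative.

\appendix
\section{Technical details}

\begin{lemma}[Polynomials with a given exponent]\label{lem:poly}
For every rational $q\ge6$, there is a polynomial $G\ge0$ such that $\min_{|u|=r}G(u)\asymp r^q$ as $r\downarrow0$.
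\end{lemma}

\begin{proof}
Write $q/2=k+1+j/b$ with integers $k\ge2$, $b\ge2$ and $0\le j<b$. In the variables $u_0,\dots,u_b$, let $G$ be the sum of the squares of
\[
u_i^2-u_{i-1}u_{i+1}\quad\text{and}\quad u_0u_{i+1}-u_1u_i\quad(1\le i<b),\qquad u_b-u_0^2,\qquad u_0^ku_j .
\]
On the curve $u_i=\rho^{b+i}$, all these polynomials vanish except the last, and $G\sim|u|^q$ as $\rho\downarrow0$. This gives the upper bound.

For the lower bound, suppose that $G(u)=o(|u|^q)$ along a sequence of non-zero points $u\to0$. Since $q\ge6$, each listed polynomial is $o(|u|^3)$. Any limit point $e$ of $u/|u|$ then satisfies $e_b=0$ and $e_i^2=e_{i-1}e_{i+1}$, so $e_{b-1}=\dots=e_1=0$. Thus $|u_0|\sim|u|$, and $\rho=u_1/u_0$ tends to $0$.

The second group of polynomials gives $u_{i+1}=\rho u_i+o(u_0^2)$, hence $u_i=\rho^iu_0+o(u_0^2)$ for all $i$. As $u_b\sim u_0^2$, we get $\rho^b\sim u_0$. Since $j<b$, it follows that $|u_j|\sim|u_0|^{1+j/b}$. Then $G(u)\ge(u_0^ku_j)^2\sim|u|^q$, a contradiction.
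\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BK96} A.~N. Burnetas and M.~N. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Adv. Appl. Math.} 17, 1996.

\bibitem{CGMMS13} O.~Capp\'e, A.~Garivier, O.-A. Maillard, R.~Munos and G.~Stoltz. Kullback--Leibler upper confidence bounds for optimal sequential allocation. \emph{Ann. Statist.} 41, 2013.

\bibitem{CB90} B.~S. Clarke and A.~R. Barron. Information-theoretic asymptotics of Bayes methods. \emph{IEEE Trans. Inform. Theory} 36, 1990.

\bibitem{DTV00} V.~P. Dragalin, A.~G. Tartakovsky and V.~V. Veeravalli. Multihypothesis sequential probability ratio tests, II: Accurate asymptotic expansions for the expected sample size. \emph{IEEE Trans. Inform. Theory} 46, 2000.

\bibitem{DM96} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.

\bibitem{GHMS22} A.~Garivier, H.~Hadiji, P.~M\'enard and G.~Stoltz. KL-UCB-Switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. \emph{J. Mach. Learn. Res.} 23, 2022.

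\bibitem{GMS19} A.~Garivier, P.~M\'enard and G.~Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. \emph{Math. Oper. Res.} 44, 2019.

\bibitem{Gwo99} J.~Gwo\'zdziewicz. The \L ojasiewicz exponent of an analytic function at an isolated zero. \emph{Comment. Math. Helv.} 74, 1999.

\bibitem{Hon19} J.~Honda. A note on KL-UCB+ policy for the stochastic bandit. arXiv:1903.07839, 2019.

\bibitem{HT10} J.~Honda and A.~Takemura. An asymptotically optimal bandit algorithm for bounded support models. \emph{COLT}, 2010.

\bibitem{HT15} J.~Honda and A.~Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. \emph{J. Mach. Learn. Res.} 16, 2015.

\bibitem{Lai87} T.~L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. \emph{Ann. Statist.} 15, 1987.

\bibitem{Lai88} T.~L. Lai. Boundary crossing problems for sample means. \emph{Ann. Probab.} 16, 1988.

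\bibitem{LR85} T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.} 6, 1985.

\bibitem{LS26} J.~Liu and Y.~Song. Sequential multiple testing: a second-order asymptotic analysis. arXiv:2603.04685, 2026.

\bibitem{Mai17} O.-A. Maillard. Boundary crossing probabilities for general exponential families. arXiv:1705.08814, 2017.

\bibitem{Pol78} M.~Pollak. Optimality and almost optimality of mixture stopping rules. \emph{Ann. Statist.} 6, 1978.

\bibitem{Ris86} J.~Rissanen. Stochastic complexity and modeling. \emph{Ann. Statist.} 14, 1986.

\end{thebibliography}

\end{document}
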